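# The Price of Non-Imitability in Sequential Causal Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

"A miss is as good as a mile" describes how graphical criteria treat imitation: a causal diagram either lets the imitator match the expert or it does not. This paper asks how large the miss has to be. We define the *imitation exponent* of a diagram as the least $r$ such that, with $k$-valued actions, an imitator can always keep its loss within $r\log k$. A blind guess costs one unit, so one might expect $r$ to count the actions that must be guessed. We show instead that every nonnegative rational is an exponent. For each $m\ge2$ there is a diagram on which the best guaranteed probability of repeating a sure success of the expert is $\Theta(k^{-1/m})$, while cloning and guessing guarantee only $O(1/k)$. A diagram with $N$ observed variables and no sequential $\pi$-backdoor always has $r\ge 1/(N(N+2))$. Finally, although $r=0$ can be tested in polynomial time, no algorithm decides whether $r$ equals a given integer.

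## 1 Introduction

An agent that learns from demonstrations often lacks some of the demonstrator's sensors. Causal imitation learning determines when this is harmless. When it is harmful the agent must still act, and its designer needs to know how much of the expert's performance can be saved.

Consider the machine in Fig. 1. An operator hears a vibration $U_1$ and sets a valve $A_1$ to cancel a load $A_2$, which is displayed only afterwards. Two instruments report $W_1,W_2$, and she uses these readings to issue a command $X$. The instruments' calibrations $K_1,K_2$ are logged when the episode ends. For instance, working modulo $k$ with $U_1,K_1,K_2$ uniform, let
$$A_1=U_1,\quad A_2=-U_1,\quad W_j=A_j+K_j,\quad X=W_1+W_2,\quad Y=\mathbf 1\{X=K_1+K_2\}.$$
The operator always succeeds. An imitator without a microphone usually sets the valve wrongly, and copying her rule for $X$ then succeeds with probability $1/k$. Yet it could infer $K_1$ from the response to its own mistake and correct for it. Other mechanisms on this diagram make the correction harder, but none removes its value. We will see that whenever the operator always succeeds, the imitator can succeed with probability at least $1/\sqrt k$.

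```
             (L1) ---> K1 -------+
               |                 |
               v                 |
  +-> [A1] -> W1 --+             v
(U1)               +--> [X] --> (Y)
  +->  A2  -> W2 --+             ^
               ^                 |
               |                 |
             (L2) ---> K2 -------+
```
*Figure 1: The diagram $\mathcal C_2$. Brackets mark actions and parentheses mark latent variables. The temporal order is $A_1,A_2,W_1,W_2,X,K_1,K_2,Y$.*

Zhang, Kumor and Bareinboim [1] characterized perfect imitation for a single action. Kumor, Zhang and Bareinboim [2] settled the sequential case with the sequential $\pi$-backdoor criterion and the polynomial-time algorithm FindOx. Later work uses knowledge about the reward [3], partial identification in Markov decision processes [4], and context-specific independences, under which imitability is NP-hard [5]. The criterion has been scaled to long horizons [6], and imitation gaps have been bounded under stability assumptions on the confounding [7]. To our knowledge, the worst-case loss forced by a given non-imitable diagram has not been studied as a function of the size of the action domains.

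Our contributions are the following. (1) We define the imitation exponent and show that it takes every nonnegative rational value, using a new policy that is optimal on a family of diagrams where cloning is not. (2) We strengthen the necessity theorem of [2] to a quantitative bound for every diagram. (3) We prove that the exponent cannot be decided, so no computable graphical criterion gives its exact value. All proofs are in the appendix.

### 1.1 Preliminaries

We use structural causal models [8] with finite domains. A diagram $\mathcal G$ is a DAG with observed nodes $\mathbf O$, latent roots, and a latent reward $Y$. Taking the latent variables to be roots is the usual normal form [9]. Each node also has private noise, and a mechanism may ignore some of its parents. We write $V\leftrightarrow V'$ when two nodes share a latent parent. The set $An(V)$ of ancestors includes $V$. Logarithms are in base 2.

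A diagram comes with actions $\mathbf X\subseteq\mathbf O$ and a topological *temporal order* on $\mathbf O\cup\{Y\}$ that ends in $Y$. A policy $\pi$ draws each action as a function of earlier observed nodes. We allow private memory, which adds no power: each rule can be replaced by the conditional law of the action given the observed history.

List the actions as $X_1,X_2,\dots$ in temporal order, and let $\mathbf Z_i$ be a set of observed nodes before $X_i$. Form $\mathcal G_i'$ by replacing the parents of each $X_j$, $j>i$, with $\mathbf Z_j$.

**Definition 1.1** [2]. The sets $\mathbf Z_i$ form a *sequential $\pi$-backdoor* if each $X_i$ satisfies one of two conditions:

1. $\mathbf Z_i$ d-separates $X_i$ from $Y$ in $\mathcal G'_i$ with the edges out of $X_i$ deleted.
2. $X_i\notin An(Y)$ in $\mathcal G'_i$.

## 2 The Imitation Exponent

We measure a policy in a model $M$ by the divergence
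$$\ell(M,\pi)=D\big(P_M(Y)\,\big\|\,P_M(Y\mid do(\pi))\big).$$
It vanishes exactly when imitation is perfect in the sense of [1, 2]. If the expert always obtains $Y=1$, the imitator does so with probability $2^{-\ell}$.

**Definition 2.1.** Let $P$ range over the observational distributions of models of $\mathcal G$ in which each action has at most $k$ values. Put
$$\Delta_k(\mathcal G)=\sup_P\ \inf_\pi\ \sup_{M:\,P_M(\mathbf O)=P}\ell(M,\pi),\qquad r(\mathcal G)=\sup_{k\ge2}\frac{\Delta_k(\mathcal G)}{\log k}.$$
We call $r(\mathcal G)$ the *imitation exponent*. The domains of non-actions are unrestricted.

All our upper bounds use only $P(\mathbf O)$ and hold for every reward. All our lower bounds use one model for each of a sequence of growing $k$, with an expert who always succeeds. The theorems therefore also hold if the imitator is told the model, if only perfect experts are considered, or if $\sup_k$ is replaced by $\limsup_k$.

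The obvious strategy is to clone where the criterion permits and to guess elsewhere.

**Proposition 2.1.** *Suppose that all but $g$ actions satisfy Def. 1.1, with $\mathbf Z_i=\emptyset$ at the exceptions. Then $r(\mathcal G)\le g$.*

Cloning achieves perfect imitation on every diagram where any policy does [2]. This suggests that the best choice of $g$ should equal the exponent. The next section shows otherwise.

## 3 Imitating Better than Guessing

For $m\ge2$, the diagram $\mathcal C_m$ extends Fig. 1. Its latent roots are $U_1,\dots,U_{m-1}$ and $L_1,\dots,L_m$. The other nodes are listed below in temporal order.

| Node | Parents | Action? |
|---|---|---|
| $Z_j$, $1<j<m$ | $U_{j-1},U_j$ | no |
| $A_1$ | $U_1$ | yes |
| $A_j$, $1<j<m$ | $Z_j$ | yes |
| $A_m$ | $U_{m-1}$ | no |
| $W_j$, $1\le j\le m$ | $A_j,L_j$ | no |
| $X$ | $W_1,\dots,W_m$ | yes |
| $K_j$, $1\le j\le m$ | $L_j$ | no |
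| $Y$ | $X,K_1,\dots,K_m$ | no |

In general the imitator cannot make $A_1,\dots,A_m$ jointly consistent, but it can choose where the inconsistency falls. It can then estimate the calibration at that position and simulate the reading that a consistent action would have produced. This follows the abduction–action–prediction pattern of [8], but uses only observational conditionals.

Write $T_j=(A_j,W_j)$ and $K=(K_1,\dots,K_m)$. The subscript $-j$ omits position $j$.

> **Algorithm 1 (Resample).** From $P(\mathbf O)$ compute
> $$c_j=I(X;T_j\mid K,T_{<j})\quad(j<m),\qquad c_m=\log k-H(X\mid K).$$
> Choose $j$ with $c_j$ smallest and follow $\pi_j$. The policy $\pi_m$ draws $X$ uniformly. For $j<m$, the policy $\pi_j$ is:
>
> 1. Play $A_{\le j}\sim P(a_{\le j})$, ignoring all observations.
> 2. Play $A_i\sim P(a_i\mid Z_i)$ for $j<i<m$.
> 3. After seeing $A_m$ and $W$, sample $K_j'\sim P(\kappa_j\mid A_j,W_j)$.
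> 4. Sample $A_j'\sim P(a_j\mid A_{-j})$ and $W_j'\sim P(w_j\mid A_j',K_j')$.
> 5. Play $X\sim P(x\mid W_j',W_{-j})$.

**Lemma 3.1.** *In every model of $\mathcal C_m$, $\ell(M,\pi_j)\le c_j$ for $j=1,\dots,m$.*

Any one of these costs can be large. However, they all draw on the $\log k$ bits in $X$, and the chain rule gives
$$\sum_{j=1}^m c_j=\log k-H(X\mid K,T_{<m})\le\log k.\tag{1}$$
The smallest is therefore at most $(\log k)/m$. No policy can guarantee much less.

**Theorem 1.** *For all $m,k\ge2$,*
$$\frac{\log k}{m}-2\ \le\ \Delta_k(\mathcal C_m)\ \le\ \frac{\log k}{m},$$
*and Algorithm 1 achieves the upper bound. Hence $r(\mathcal C_m)=1/m$. Moreover, every nonnegative rational is the exponent of some diagram.*

## 4 Quantitative Necessity of the Sequential $\pi$-Backdoor

The diagram $\mathcal C_m$ has $N=4m-1$ observed nodes and exponent $4/(N+1)$. We now show that a positive exponent can be only polynomially small in $N$.

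**Definition 4.1.** Let $R$ be a set of non-action nodes in $\mathbf O\cup\{Y\}$. A node $V\in\mathbf O\setminus R$ is *tied* to $R$ if there are

- an action $X$ with a child in $R$, such that $V\in An(X)$; and
- a path $V\leftrightarrow C_1\leftrightarrow\cdots\leftrightarrow C_l$, with $l\ge1$, all $C_i\in R$, and $C_l$ after $X$.

Start from $R=\{Y\}$. As long as possible, add an observed non-action node that is a parent of a member of $R$ or is tied to $R$. We call the result the *verifiable set*.

These are nodes whose true values a reward can check, whatever the imitator does. The set plays the role of the complement of the output of FindOx, and the next lemma is a variant of the construction of adjustment sets in [2].

**Lemma 4.1.** *If no action is tied to the verifiable set, a sequential $\pi$-backdoor exists.*

The bidirected path in Def. 4.1 gives $V$ and $Y$ a common key, which the imitator learns only after playing $X$. We use that key in a polynomial authentication code [10, 11]. The array-lookup example of [2] is an instance of this idea, and related constructions are used for the value of information [12]. Short tags are what make the following bound possible.

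**Theorem 2.** *Let $\mathcal G$ have $N$ observed nodes. If $\mathcal G$ has a sequential $\pi$-backdoor, then $r(\mathcal G)=0$. Otherwise*
$$r(\mathcal G)\ge\frac1{N(N+2)}.$$

In particular, FindOx decides in polynomial time whether $r(\mathcal G)=0$.

## 5 Undecidability of the Exponent

One would like an extension of FindOx that returns $r(\mathcal G)$, or that at least says whether a given guessing strategy is optimal. Neither exists.

Let $\mathcal D$ be a loopless digraph on $\{1,\dots,n\}$, with in-neighborhoods $\mathrm{in}(p)$. A *code* is a set $F\subseteq\mathbb Z_q^n$ on which each coordinate $a_p$ is a function of $a_{\mathrm{in}(p)}$. Riis's *guessing number* [13] is $\mathrm{gn}(\mathcal D)=\sup_{q,F}\log_q|F|$.

**Lemma 5.1.** *Given $\mathcal D$ and an integer $b\ge1$, it is undecidable whether $\mathrm{gn}(\mathcal D)\ge n-b$.*

The depth of this lemma lies in Yashfe's theorem on almost entropic matroids [14]. We derive it by a translation in the style of [15, 16]. Chen [17] proves undecidability of the related strict threshold problem for index coding.

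Our task is to realize the guessing number in a causal diagram. The diagram $\mathcal G(\mathcal D,b)$ has latent roots $L_p,U_p,V_p$ for $1\le p\le n$. Its other nodes, in temporal order, are as follows.

| Node | Parents | Action? |
|---|---|---|
| $S_p$ | $L_p$ | yes |
| $Z_p$ | $L_p,U_p$ | no |
| $Z_p'$ | $U_p,V_p$ | no |
| $A_p$ | $Z_p$ | yes |
| $B_1,\dots,B_b$ | all $A_p$ | yes |
| $X_p$ | $Z_p'$, $A_{\mathrm{in}(p)}$, all $B_i$ | yes |
| $Y$ | all $S_p,V_p,X_p$ | no |

Guessing $X_1,\dots,X_n$ gives $r\le n$ by Prop. 2.1. For this to be optimal, each $X_p$ must use the noise $U_p$ and also cancel it. That requires recovering $A_p$ from $B$ and $A_{\mathrm{in}(p)}$. The main point is that no other choice of mechanisms avoids this requirement.

**Lemma 5.2.** *If $\mathrm{gn}(\mathcal D)\ge n-b$, then $r(\mathcal G(\mathcal D,b))=n$. Otherwise*
$$r(\mathcal G(\mathcal D,b))\le n-1+\frac{b+\mathrm{gn}(\mathcal D)}{n}<n.$$

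The two lemmas immediately give our last result.

**Theorem 3.** *No algorithm decides, given a diagram $\mathcal G$ and an integer $n$, whether $r(\mathcal G)=n$. This holds even when the input includes sets showing, through Prop. 2.1, that $r(\mathcal G)\le n$.*

## 6 Comparison of Policies

We compare policies on two models of $\mathcal C_m$. In both, the $U_j$ are uniform on $\mathbb Z_q$, $K_j=L_j$, and
$$A_1=U_1,\qquad A_j=Z_j=U_j-U_{j-1}\ \ (1<j<m),\qquad A_m=-U_{m-1}.$$
The expert thus has $\sum_jA_j=0$.

1. **Shift model.** Here $q=k$, the $L_j$ are uniform on $\mathbb Z_q$, $W_j=A_j+L_j$, and $X=\sum_jW_j$. The reward is $Y=\mathbf 1\{X=\sum_jK_j\}$.
2. **Permutation model.** Here $q=\lfloor k^{1/m}\rfloor\ge2$, the $L_j$ are uniform permutations of $\mathbb Z_q$, $W_j=L_j(A_j)$, and $X=(W_1,\dots,W_m)$. Writing $X^{(j)}$ for the coordinates of $X$, the reward is $Y=\mathbf 1\{\sum_jK_j^{-1}(X^{(j)})=0\}$.

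| Model | Expert | Clone on observed parents | Guess $X$ | $\pi_1$ | Best policy |
|---|---|---|---|---|---|
| Shift | $1$ | $1/k$ | $1/k$ | $1$ | $1$ |
| Permutation | $1$ | $1/q$ | $1/q$ | $2/q$ | $2/q$ |

*Table 1: Exact success probabilities, derived in Appendix B.*

A better choice of covariates does not rescue cloning. In the shift model, $P(X\mid\mathbf Z)$ is uniform unless $\mathbf Z$ contains every $W_j$, in which case it is the expert's rule. A policy that always uses one of these two rules, including in contexts absent from the data, succeeds with probability at most $2/k$. Its worst-case loss is thus asymptotically at least $m$ times the optimum.

## 7 Limitations & Societal Impact

The exponent is a worst-case quantity, and the models attaining our bounds are adversarial. A particular environment may be much easier. We also assume that the diagram and $P(\mathbf O)$ are known exactly.

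Three questions remain open. The least positive exponent on $N$ nodes is located only between orders $N^{-2}$ and $N^{-1}$. We do not determine whether irrational exponents occur. Theorem 3 concerns exact comparison and does not rule out approximating $r$.

Non-imitability has been suggested as a protection against impersonation [2]. Theorem 1 shows that it can be a weak one: on $\mathcal C_{16}$, a test that always accepts the genuine party's 128-bit actions can be passed with probability at least $2^{-8}$.

## 8 Conclusion

The sequential $\pi$-backdoor identifies exactly the diagrams of exponent zero, where cloning is optimal and the test is efficient. Both properties fail beyond that case. The best imitator may have to correct for its own mistakes, its loss may be any rational multiple of the cost of one guess, and whether guessing is optimal is undecidable.

## References

[1] J. Zhang, D. Kumor, E. Bareinboim. Causal imitation learning with unobserved confounders. NeurIPS, 2020.

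[2] D. Kumor, J. Zhang, E. Bareinboim. Sequential causal imitation learning with unobserved confounders. NeurIPS, 2021. arXiv:2208.06276.

[3] K. Ruan, J. Zhang, X. Di, E. Bareinboim. Causal imitation learning via inverse reinforcement learning. ICLR, 2023.

[4] K. Ruan, J. Zhang, X. Di, E. Bareinboim. Causal imitation for Markov decision processes: a partial identification approach. NeurIPS, 2024.

[5] F. Jamshidi, S. Akbari, N. Kiyavash. Causal imitability under context-specific independence relations. arXiv:2306.00585.

[6] E. Tagor, M. Li, E. Bareinboim. Scalable causal imitation learning. arXiv:2607.17003.

[7] D. Shao. Learning optimal and sample-efficient decision policies with guarantees. arXiv:2602.17978.

[8] J. Pearl. *Causality*. Cambridge University Press, 2000.

[9] R. Evans. Graphs for margins of Bayesian networks. *Scand. J. Statist.*, 2016.

[10] M. Wegman, L. Carter. New hash functions and their use in authentication and set equality. *J. Comput. Syst. Sci.*, 1981.

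[11] B. den Boer. A simple and key-economical unconditional authentication scheme. *J. Computer Security*, 1993.

[12] R. Carey, S. Lee, R. Evans. Toward a complete criterion for value of information in insoluble decision problems. arXiv:2407.09883.

[13] S. Riis. Graph entropy, network coding and guessing games. arXiv:0711.4175.

[14] G. Yashfe. On the recognition problem for limits of entropy functions. arXiv:2509.06302.

[15] S. El Rouayheb, A. Sprintson, C. Georghiades. On the index coding problem and its relation to network coding and matroid theory. *IEEE Trans. Inf. Theory*, 2010.

[16] H. Maleki, V. Cadambe, S. Jafar. Index coding: an interference alignment perspective. *IEEE Trans. Inf. Theory*, 2014.

[17] R. Chen. Undecidability of bag query containment and unconditional linear information inequalities. arXiv:2612.24918.

[18] S. Lauritzen, A. Dawid, B. Larsen, H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 1990.

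[19] I. Csiszár, J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Cambridge University Press, 2011.

[20] R. Yeung. *Information Theory and Network Coding*. Springer, 2008.

[21] N. Alon, A. Hassidim, E. Lubetzky, U. Stav, A. Weinstein. Broadcasting with side information. FOCS, 2008.

# Appendix

By data processing, $\ell(M,\pi)$ is at most the divergence between the laws of the parents of $Y$ under the expert and under $\pi$. We use this throughout.

## A Proof of Proposition 2.1

Replace the expert's actions one at a time, from last to first. When $X_i$ is reached, the current model has diagram $\mathcal G_i'$, and the nodes up to $X_i$ still have the expert's law.

If $X_i$ is not an exception, use $P(x_i\mid\mathbf z_i)$. Under condition 2 the law of $Y$ is unchanged. Under condition 1 it is also unchanged, because $P(y\mid x_i,\mathbf z_i)=P(y\mid do(x_i),\mathbf z_i)$ in the current model. This is the argument of [2].

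At an exception, draw the action uniformly. It agrees with the value it replaces with probability at least $1/k$, whatever the other noise variables are. So each probability $P(y)$ falls by a factor of at most $k$. At the end $P(y\mid do(\pi))\ge k^{-g}P(y)$, and $\ell\le g\log k$. ∎

## B Proofs for Sections 3 and 6

**Proof of Lemma 3.1.** The parents of $Y$ are $(X,K)$, and actions do not affect $K$. Under $\pi_m$ the divergence on $(X,K)$ is therefore at most $\log k-H(X\mid K)$.

Let $j<m$. Every model of $\mathcal C_m$ satisfies
$$P(a,\kappa,w,x)=P(a)\,P(x\mid w)\prod_iP(\kappa_i)P(w_i\mid a_i,\kappa_i).\tag{2}$$
Also, $A_{<j}$ and $A_{>j}$ are independent, since they have no common ancestor.

Under $\pi_j$ the vector $A$ has law $P(a_{\le j})P(a_{>j})$. In particular each $A_i$ has its expert marginal. Given $A$, the pairs $(K_i,W_i)$ are generated by the same factors as in (2).

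Put $K'=(K_j',K_{-j})$. Bayes' rule and the independence above give
$$P(\kappa_j)P(w_j\mid a_j,\kappa_j)P(\kappa_j'\mid t_j)=P(\kappa_j')P(w_j\mid a_j,\kappa_j')P(\kappa_j\mid t_j),$$
$$P(a_{\le j})P(a_{>j})P(a_j'\mid a_{-j})=P(a_j',a_{-j})P(a_j\mid a_{<j}).$$
Hence the joint law of $A,K,W,X$ and the three sampled variables is
$$P\big((a_j',a_{-j}),\kappa',(w_j',w_{-j}),x\big)\cdot\big[P(a_j\mid a_{<j})P(w_j\mid a_j,\kappa_j')\big]\cdot P(\kappa_j\mid t_j).$$
The same calculation, stopped at each step of the policy, shows that it conditions only on events of positive probability.

By (2), the bracket equals $P(t_j\mid t_{<j},\kappa')$. Thus $(K',T_{\le j},X,K_j)$ has law
$$Q_\pi=P(\kappa',t_{<j},x)\,P(t_j\mid t_{<j},\kappa')\,P(\kappa_j\mid t_j).$$
Compare it with
$$Q=P(\kappa',t_{\le j},x)\,P(\kappa_j\mid t_j).$$
The last factors cancel, so $D(Q\|Q_\pi)=I(X;T_j\mid K,T_{<j})=c_j$.

By (2), $K_j$ is independent of $(X,K_{-j})$ given $T_j$ under $P$. So under $Q$ the tuple $(X,K_j,K_{-j})$ has the expert's law. Under $Q_\pi$ it has the imitator's law. Data processing completes the proof. ∎

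**Derivation of Table 1.** While playing $A_1,\dots,A_{m-1}$, the imitator sees only $Z_2,\dots,Z_{m-1}$ and its own actions. These are jointly independent of $U_{m-1}$. Under every policy, therefore, $\sum_jA_j=0$ has probability exactly $1/q$.

In both models the expert's rule for $X$ succeeds exactly on that event, and a uniform $X$ succeeds with probability $1/q$. The policy $\pi_1$ always picks $A_1'=-\sum_{i>1}A_i$. In the shift model it also has $K_1'=K_1$, so it always succeeds.

In the permutation model, consider a history with $\sum_jA_j\ne0$. Playing $X=W$ fails. Suppose instead that $X^{(j)}\ne W_j$ for some $j$. Given the history, the choice of $X$, and the other permutations, $K_j^{-1}(X^{(j)})$ is uniform on the $q-1$ values other than $A_j$. At most one of these succeeds. So every policy succeeds with probability at most
$$\frac1q+\Big(1-\frac1q\Big)\frac1{q-1}=\frac2q.\tag{3}$$
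The policy $\pi_1$ attains this. It has $W_1'=W_1$ when $A_1'=A_1$, and otherwise $W_1'=K_1(A_1')$ with probability $1/(q-1)$. ∎

**Proof of Theorem 1.** Lemma 3.1 and (1) give the upper bound. If $k^{1/m}<2$, the lower bound is negative. Otherwise (3) gives
$$\Delta_k\ge\log(q/2)\ge(\log k)/m-2.$$

For the exponent $p/m$, replace each action of $\mathcal C_m$ by a block of $p$ consecutive actions, and join all copies of nodes that were joined by an edge. A model of this diagram with $k$-valued actions is a model of $\mathcal C_m$ with $k^p$-valued actions, and policies correspond. Hence $\Delta_k\le(p/m)\log k$.

Conversely, the actions in the permutation model for $k^p$ are deterministic functions of their parents. Each can be written as $p$ digits in base $k$, with unused strings read as a fixed value. This gives $\Delta_k\ge(p/m)\log k-2$, so the exponent is $p/m$. The value zero is given by Prop. 2.1 with $g=0$. ∎

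## C Proofs for Section 4

**Proof of Lemma 4.1.** Let $R$ be the verifiable set, $E$ the set of actions with a child in $R$, and $S=R\cup E$. Every observed parent of a node in $R$ lies in $S$, and no node is tied to $R$. Let $\mathbf Z_i$ consist of the nodes of $S$ before $X_i$.

Fix $i$. The following holds in $\mathcal G_i'$:

(∗) A node of $S$ with an observed parent outside $S$ belongs to $E$ and is not after $X_i$.

Consequently, a node outside $S$ that is equal to or after $X_i$ has no descendant in $S$. If $X_i\notin E$, condition 2 follows.

Suppose $X_i\in E$. Delete the edges out of $X_i$ from $\mathcal G_i'$, and let $\mathcal H$ be the subgraph on the ancestors of $S$. Every node of $\mathcal H$ after $X_i$ lies in $S$. Let $R^+$ be the set of nodes of $R$ joined to a node after $X_i$ by a bidirected path inside $R$, possibly of length zero. Let $T$ consist of the nodes of $S$ after $X_i$ and the latent parents of $R^+$.

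We claim that every child $V$ in $\mathcal H$ of a latent root in $T$ lies in $R^+$. This is clear if $V\in R$, so suppose $V\notin R$. Then $V$ is not after $X_i$, since later actions have no latent parents. Let $X$ be the first node of $S$ on a directed path from $V$, allowing $X=V$. By (∗), or directly if $X=V$, the node $X$ belongs to $E$ and is not after $X_i$. The path therefore uses only edges of $\mathcal G$. Since $V$ shares a latent parent with a node of $R^+$, it is tied to $R$. This contradiction proves the claim.

A *family* is a node together with its parents. By the claim, a family of $\mathcal H$ that meets $T$ is a single latent root, the family of a node in $R^+$, or the family of a node of $S$ after $X_i$. Its latent roots lie in $T$. Its other members lie in $S\setminus\{X_i\}\subseteq T\cup\mathbf Z_i$.

So $\mathbf Z_i$ separates $T$, which contains $Y$, from $X_i$ in the moral graph of $\mathcal H$. Separation in the moral graph of an ancestral set containing $X_i$, $Y$ and $\mathbf Z_i$ implies d-separation [18]. This is condition 1. ∎

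**Proof of Theorem 2.** The first statement is Prop. 2.1 with $g=0$. For the second, list the verifiable set in order of addition as $V_0=Y,V_1,\dots,V_s$. By Lemma 4.1, some action $V_{s+1}$ is tied to it. Note that $s+1\le N$. Call $V_t$ a *tied node* if $t=s+1$ or if it was added because it was tied, and fix the witnesses from Def. 4.1.

*Routes.* Each $V_t$ with $t\ge1$ has a directed path to an earlier-listed node $\mathrm{next}(V_t)$. For a node added as a parent, this is a single edge. For a tied node, it is a path to the witnessing action $X$, followed by the edge to the witnessing child of $X$.

Concatenating these paths gives a directed *route* from $V_t$ to $Y$. Its *stops* are $V_t$, $\mathrm{next}(V_t)$, $\mathrm{next}(\mathrm{next}(V_t))$, and so on.

*The model.* Fix a prime $q$. A *packet* is an element of $\mathbb F_q$. A packet started at $V$ occupies one coordinate of each observed node on the route of $V$, and is copied from node to node until $Y$ reads it.

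For each tied node $V$, with path $V=C_0\leftrightarrow C_1\leftrightarrow\cdots\leftrightarrow C_l$, do the following.

- Put independent uniform pairs $u_1,\dots,u_l\in\mathbb F_q^2$ into the latent roots, with $u_i$ in a common parent of $C_{i-1}$ and $C_i$.
- For $1\le i<l$, start the two packets $u_i-u_{i+1}$ at $C_i$. Start the two packets $u_l$ at $C_l$.
- Start at $V$ the *tag* $\tau=\beta+\sum_{i\ge1}\mu_i\alpha^i$. Here $(\alpha,\beta)=u_1$, and $\mu$ is the *load* of $V$: the list of all packets having $V$ as a stop, other than its own tag.

Loads of the other listed nodes are defined in the same way. The load of $V_{s+1}$ is empty.

For each tied node, $Y$ adds the received pairs to obtain $u_1$, and checks the tag equation on the received load and tag. It equals 1 if all checks pass. The expert always succeeds.

The path of $V_t$ has $l\le t$. So there are at most $c=\sum_{t=1}^N(2t+1)=N(N+2)$ packets, and each action has at most $q^c$ values.

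*Soundness.* Run any policy. Call $V\in R$ *faithful* if its load reaches $Y$ with the values it had at $V$. The node $Y$ is faithful. A node added as a parent of a faithful node is faithful, because the latter is not an action.

Suppose $Y=1$. Let $V$ be the first unfaithful node in the list, or $V_{s+1}$ if there is none. Then $V$ is a tied node, and $C_1,\dots,C_l$ and $\mathrm{next}(V)$ are faithful. So $Y$ has the true $u_1$, together with the load $\tilde\mu$ and tag $\tilde\tau$ played at the witnessing action $X$. The following event $\mathcal B_V$ has therefore occurred:
$$\tilde\tau=\beta+\sum_i\tilde\mu_i\alpha^i,\qquad\text{and }\tilde\mu\ne\mu\text{ unless }V=V_{s+1}.$$

To bound its probability, fix the policy's randomness, the pairs belonging to all other tied nodes, and the differences $u_i-u_{i+1}$. The pair $(\alpha,\beta)$ is still uniform. It enters the run only through $\tau$ and through $C_l$, which comes after $X$.

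If $V=V_{s+1}$, the policy replaces the mechanism that computes $\tau$. Then $\tilde\tau$ is independent of $\beta$, and $\mathcal B_V$ has probability $1/q$.

Otherwise, $\mu$ is fixed by the conditioning, $\tau$ is independent of $\alpha$, and $(\tilde\mu,\tilde\tau)$ is a function of $\tau$. Given $\tau$, the event requires
$$\sum_i(\tilde\mu_i-\mu_i)\alpha^i=\tilde\tau-\tau.$$
The left side is a nonconstant polynomial of degree at most $c$, so the probability is at most $c/q$.

Every policy thus succeeds with probability at most $Nc/q$, and $\Delta_{q^c}\ge\log q-\log(Nc)$. Letting $q\to\infty$ gives $r\ge1/c$. ∎

## D Proofs for Section 5

**Lemma D.1.** *If $A_1,\dots,A_n$ each take at most $k$ values, then*
$$H(A)-\sum_pH(A_p\mid A_{\mathrm{in}(p)})\le\mathrm{gn}(\mathcal D)\log k.$$
*The same holds with every entropy conditioned on a further variable.*

**Proof.** We use the standard counts of type classes [19]. By continuity, assume the law is rational. For $t$ a multiple of its denominators, let $\mathcal T$ be the set of $n\times t$ arrays whose columns have exactly this empirical law. Then $|\mathcal T|=2^{tH(A)-o(t)}$.

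Given the rows $\mathrm{in}(p)$ of such an array, row $p$ has at most $2^{tH(A_p\mid A_{\mathrm{in}(p)})}$ possible values. Let $f_p$ select one of them uniformly at random, independently for different $p$. The expected number of arrays in $\mathcal T$ that agree with every $f_p$ is at least
$$|\mathcal T|\,2^{-t\sum_pH(A_p\mid A_{\mathrm{in}(p)})}.$$
These arrays form a code over an alphabet of size $k^t$. Let $t\to\infty$. The conditional form follows by averaging. ∎

**Proof of Lemma 5.1.** A matroid is *almost entropic* if its rank function is a pointwise limit of joint entropy functions of finite random variables. Yashfe [14] proved that this property is undecidable. The set of such limits is a convex cone [20].

Loops and coloops can be deleted without changing the property, since they are represented by constants and independent fair bits. So consider a nonempty matroid with neither, having ground set $E$ and rank $d$. Let $t_e\ge1$ be the number of circuits containing $e$.

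The digraph $\mathcal D$ has a vertex $e$ for each element and a vertex $(e,C)$ for each circuit $C\ni e$. Put $J_{e,C}=\{(e,C'):C'\ne C\}$, and define
$$\mathrm{in}(e)=\{(e,C):C\ni e\},\qquad\mathrm{in}(e,C)=J_{e,C}\cup(C-e).$$
Let $g=d+\sum_e(t_e-1)$ and $b=n-g=2|E|-d\ge1$. We show that $\mathrm{gn}(\mathcal D)\ge g$ exactly when the matroid is almost entropic.

Suppose it is almost entropic. Take approximating variables with a rational law, and replace them by the rows of a uniform array from a long type class. For any $\varepsilon>0$, this gives some $k$ and variables $A_e\in\mathbb Z_k$ with
$$\big|H(A_I)/\log k-\mathrm{rank}(I)\big|\le\varepsilon\quad\text{for all }I\subseteq E.$$
Assign $A_e$ to the vertex $e$. Independently for each $e$, assign to the vertices $(e,C)$ uniform values subject to their sum being $A_e$.

The total entropy is at least $(g-\varepsilon)\log k$. Each vertex $e$ is determined by its in-neighbors. Each $(e,C)$ has conditional entropy at most $H(A_e\mid A_{C-e})\le2\varepsilon\log k$ given its in-neighbors. Lemma D.1, with $\varepsilon\to0$, gives $\mathrm{gn}(\mathcal D)\ge g$.

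Conversely, suppose $\mathrm{gn}(\mathcal D)\ge g$. Take uniform codewords from a sequence of codes approaching the supremum, and let $h$ be a limit point of their entropy functions divided by $\log q$. Then $h$ lies in the cone above. It is at most 1 on each vertex and at least $g$ on the whole vertex set, and $h(v\mid\mathrm{in}(v))=0$ for every $v$. In particular,
$$h\big(e\mid J_{e,C}\cup(C-e)\big)=0.\tag{4}$$

Choose a basis $I$ and a circuit $C_e\ni e$ for each $e$, using the fundamental circuit when $e\notin I$. The set $F=I\cup\bigcup_eJ_{e,C_e}$ has $g$ vertices. By (4) it determines $E$, and then it determines every $(e,C_e)$. Thus $h(F)\ge g$, which forces $h(F')=|F'|$ for all $F'\subseteq F$. In particular, $h$ equals the rank on independent sets.

Now take a circuit $C$ and distinct $e,f\in C$. Choose $I\supseteq C-f$ and $C_e=C_f=C$. The set $J_{f,C}\cup(C-f)$ determines $C$, and it and $J_{e,C}$ are disjoint subsets of $F$. Hence $h(J_{e,C}\mid C)=|J_{e,C}|$. By (4),
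$$h(C)+|J_{e,C}|=h(C\cup J_{e,C})=h\big((C-e)\cup J_{e,C}\big)\le|C|-1+|J_{e,C}|.$$
So each element of a circuit is determined by the others. Every subset of $E$ therefore has the same value of $h$ as its maximal independent subsets, and $h$ restricted to $E$ is the rank function. ∎

**Proof of Lemma 5.2.** Write $S,V,A,B,X$ for the corresponding vectors.

*Upper bound.* Fix any model with $k$-valued actions. Put $\eta=H(X\mid S,V)$ and $T_p=(B,A_{\mathrm{in}(p)})$. We use two policies. Both draw $S\sim P(s)$ independently of everything else and play $A,B$ arbitrarily. Since $S$ is independent of $(Z',V)$ under the expert, both reproduce the law of $(S,Z',V)$.

The first policy draws $X$ uniformly. Its divergence on $(S,V,X)$ is
$$d_1\le n\log k-\eta.$$

The second draws each $X_p$ independently from $\sum_tP(t\mid S)P(x_p\mid t,Z_p')$, where $t$ ranges over the values of $T_p$ and undefined conditionals are filled in arbitrarily. Given $(S,V)=(s,v)$, the actions $X_p$ are then independent, with laws
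$$Q_p(x_p\mid s,v)=\sum_{t,z'}P(t\mid s,v)\,P(z'\mid s,v)\,P(x_p\mid t,z').$$
Here we used that $V$ is independent of $(S,A,B)$.

The expert's law $P(x_p\mid s,v)$ is the same sum with $P(t,z'\mid s,v)$ in place of the product of its marginals. By data processing, its average divergence from $Q_p$ is at most $I(T_p;Z_p'\mid S,V)$.

Given $(S,V)$, the pairs $(A_p,Z_p')$ are independent across $p$, and $T_p$ is a randomized function of $A$. So $T_p$ is independent of $Z_p'$ given $(A_p,S,V)$, and
$$I(T_p;Z_p'\mid S,V)\le I(T_p;A_p\mid S).$$
The $A_p$ are independent given $S$. Hence, by Lemma D.1,
$$\begin{aligned}\sum_pI(T_p;A_p\mid S)&=H(A\mid S)-\sum_pH(A_p\mid A_{\mathrm{in}(p)},B,S)\\&\le b\log k+H(A\mid B,S)-\sum_pH(A_p\mid A_{\mathrm{in}(p)},B,S)\\&\le(b+\mathrm{gn}(\mathcal D))\log k.\end{aligned}$$
The divergence from the product $\prod_pQ_p$ is the sum of the marginal divergences plus $\sum_pH(X_p\mid S,V)-\eta$, and this last term is at most $(n-1)\eta$. So the second policy has divergence
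$$d_2\le(b+\mathrm{gn}(\mathcal D))\log k+(n-1)\eta.$$

The quantity $\eta$ involves the latent $V$, so the imitator cannot tell which policy is better. It can combine them instead. Let $\phi_p(x_p\mid s,z'_p)$ be the second policy's rule and $\upsilon_p$ the uniform law on the domain of $X_p$. Draw the $X_p$ independently from
$$\tfrac1n\,\phi_p+\big(1-\tfrac1n\big)\upsilon_p.$$
This policy depends only on $P(\mathbf O)$. Given $(s,v)$, the weighted AM–GM inequality shows that its law for $X$ satisfies
$$\prod_p\Big(\tfrac1nQ_p+\big(1-\tfrac1n\big)\upsilon_p\Big)\ \ge\ \Big(\prod_pQ_p\Big)^{1/n}\Big(\prod_p\upsilon_p\Big)^{1-1/n}.$$
Its loss is therefore at most
$$\frac{d_2+(n-1)d_1}{n}\le\Big(n-1+\frac{b+\mathrm{gn}(\mathcal D)}n\Big)\log k.$$
The first policy alone gives $r\le n$ in all cases.

*Lower bound.* Suppose $\mathrm{gn}(\mathcal D)\ge n-b$ and fix $\varepsilon>0$. There is a code $F\subseteq\mathbb Z_q^n$ with $|F|\ge q^{n-b-\varepsilon}$. Taking Cartesian powers and relabeling the alphabet makes $q$ arbitrarily large.

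As in [21], cover $\mathbb Z_q^n$ by translates of $F$, each of which is again a code. With $t$ random translates, the expected number of uncovered points is at most $q^n\exp(-tq^{-b-\varepsilon})$. For large $q$, at most $q^{b+2\varepsilon}$ translates therefore suffice. With $k=\lceil q^{1+2\varepsilon}\rceil$, the $b$ actions in $B$ can name any one of them.

Let all latent roots be uniform on $\mathbb Z_q$, and set
$$S_p=L_p,\qquad A_p=Z_p=L_p+U_p,\qquad Z_p'=U_p-V_p.$$
Let $B$ name a translate containing $A$. The mechanism of $X_p$ recovers $A_p$ from $B$ and $A_{\mathrm{in}(p)}$, and outputs $A_p-Z_p'$. Let $Y=1$ exactly when $X=S+V$. The expert always succeeds.

Apart from its own actions, the imitator sees only $(Z,Z')$, which is independent of $V$. Every policy therefore succeeds with probability $q^{-n}$, and $r\ge n\log q/\log k$. Letting $q\to\infty$ and then $\varepsilon\to0$ gives $r\ge n$. ∎
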